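# Route Recommendation with Optimal Worst-Case Equilibrium and Participation Guarantees for Location-Diversity Vehicular Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-diversity incentives divide a budget among vehicles in proportion to their weighted detours. Existing guarantees for the recommended routes require the road network to offer detours close to a continuous equilibrium. We determine what can be guaranteed on every network, for fixed weights and costs that depend only on a vehicle's own route. A deterministic recommendation is measured by its regret, the largest gain from a unilateral route change, and by the compensation needed to make all utilities nonnegative. We find the exact worst-case trade-off between the two. It is independent of the fleet size and depends only on the ratio $\kappa$ of the largest to the smallest cost per weighted meter. As a fraction of the budget, the least regret that can be guaranteed is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $\kappa\le4$ and $(\kappa-2)/(2\kappa-2)$ for $\kappa\ge4$. Without compensation it is $\min\{1-1/\kappa,1/2\}$. Given a list of the $N$ feasible routes, every point of the trade-off is attained in $O(N\log N)$ operations. The matching lower bounds use planar networks, distance-proportional costs and at most three routes per vehicle.

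## I. Introduction

Vehicular crowdsensing reaches lightly traveled streets only if some vehicles leave their shortest routes. Location-diversity incentives pay for these detours from a common budget and give more weight to vehicles whose trips are far from the others [2]. Jaimes and Dina [1] compute the equilibrium detours of a continuous game and recommend road routes of nearly those lengths. They prove that the result is an approximate equilibrium when the lengths match closely enough, and they give sufficient conditions for nonnegative utilities.

Such routes are often unavailable. The realizability assumption of [1] held in 58 of its 160 London runs and in 9 of its 160 Monaco runs. When it fails, the analysis does not say whether instability comes from rounding or is forced by the network. This raises a question: how stable can a recommendation be made on an arbitrary road network, and how much stability is lost by weighting vehicles unequally?

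We answer it exactly, in terms of two measures used in [1], regret and compensation. The key observation is that a different game, in which a reduced budget is shared in proportion to the money each vehicle spends, always has a pure equilibrium. Unless the permitted regret is large, this equilibrium gives the best possible worst-case guarantee in the actual game. The contributions, all for fixed weights and costs that depend only on a vehicle's own route, are as follows.

- **Exact trade-off.** For every ratio $\kappa$ of effective costs, we characterize the pairs of regret and compensation that deterministic recommendations can guarantee (Theorem 1). The result also applies to any lottery contest with finite effort menus, free abstention and positive costs for positive efforts.
- **Algorithms.** On explicit route lists, two algorithms attain the trade-off. One is a single sorted scan, and the other makes at most two best-response moves. Costs need not be linear, convex or monotone in the detour.
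- **Matching networks.** Every pair beyond the trade-off fails on a small planar network. With more than $\kappa+1$ vehicles, costs per meter can be equal, so the diversity weights alone cause the loss.
- **Coverage-aware selection.** Any routes with nearly the recommended deviations and costs keep nearly the same guarantee, so the coverage router of [1] can choose among them.

The model in Section III-A is summarized from [1], with more general costs. Section III-C states the main theorem, and Sections IV–VI prove it.

## II. Related Work

We discuss three lines of work and then the sources of our techniques.

*Incentives for deviation.* The continuous game of [1], [2] is the proportional sensing game of Yang et al. [3]. The incentive bounds in [1] depend on the gaps between its equilibrium and the available routes. They can be smaller than ours when the gaps are small, and they do not apply when the aggregate gap is large.

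*Discrete contests.* The route game is a Tullock lottery contest with player-specific finite menus. Birmpas et al. [5] prove that pure equilibria exist for a common menu of three efforts. Common menus are studied further in [6] and, for mixed equilibria, in [7]. Closest to our setting, Bichler, Ghosh and Sahitaj [4] allow arbitrary menus and costs, and give an approximation scheme and a PPAD-hardness result for mixed equilibria. They note, citing Dari-Mattiacci and Kornhauser, that pure equilibria can fail to exist for two players with different linear costs. We determine the largest possible size of this failure, for which we know of no earlier tight bound. He et al. [8] approximate pure equilibria of continuous contests when such equilibria exist.

*Large aggregative games.* Approximate pure equilibria are known to exist when each player has little influence on the others' payoffs [9], [10]. Here one vehicle can take almost the entire budget from another, however large the fleet is.

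*Techniques.* Comparing a game with a nearby potential game is an established idea [11]. Our auxiliary game is a Cournot game with equal linear costs, which has an ordinal potential on positive quantities [12]. The scan that solves it is in the spirit of the aggregate sweeps of Novshek [13] and Kukushkin [14]. The quantity $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is Birkhoff's contraction coefficient [15], and it is a known bound on how far reweighting can move a probability [16]. Discarding dominated efforts and retaining the strongest players at a given cost are also steps in [4].

## III. System Model

### A. Routes, Weights, and Payments

There are $M\ge2$ vehicles. Vehicle $i$ has a finite set of feasible routes, the simple paths between its endpoints that respect its detour limit. Its default route $r_i^0$ is a shortest one, and the *deviation* $t_i(r)\ge0$ is the length of $r$ in excess of the default. Its diversity weight is

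$$x_i=\frac{1}{\sigma\big[1+\sum_{j\ne i}\exp(-d_F(r_i^0,r_j^0)/\rho)\big]},\tag{1}$$

where $d_F$ is the Fréchet distance and $\sigma,\rho>0$. From a budget $R$, vehicle $i$ is paid $Rx_it_i/\sum_jx_jt_j$. Nothing is paid if no vehicle deviates.

Route $r$ costs $C_i(r)$, which is zero if $t_i(r)=0$ and positive otherwise. In [1], costs are *distance-proportional*, $C_i(r)=c_it_i(r)$. The *effective cost* of a route with positive deviation is $C_i(r)/(x_it_i(r))$. The game has *spread at most* $\kappa$ if all effective costs lie in $[k,\kappa k]$ for some $k>0$. With equal costs per meter, we may take $\kappa=\max_ix_i/\min_ix_i$.

Give each route the *strength* $s=kx_it_i(r)/R$ and the *expense* $y=C_i(r)/R$. In units of the budget,

$$u_i=\frac{s_i}{S}-y_i,\qquad S=\sum_js_j,\qquad s_i\le y_i\le\kappa s_i,\tag{2}$$

where the *share* $s_i/S$ is zero if $S=0$. Our upper bounds use only (2).

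### B. Regret and Compensation

The *regret* of a route profile is the largest utility gain that one vehicle can obtain by switching to another feasible route. Its *compensation* is $\sum_i(-u_i)_+$, where $a_+=\max\{a,0\}$. As in [1], compensation measures the shortfall of the profile and is not added to the utilities. A profile is *$(\varepsilon,\lambda)$-stable* if its regret is at most $\varepsilon$ and its compensation is at most $\lambda$.

A route with no less strength and no more expense than another is always at least as good. After duplicates and dominated routes are removed, each vehicle has a *chain* of routes that starts at its default and increases strictly in both strength and expense. We recommend chain routes, and it suffices to check moves *up* and *down* the chains.

### C. The Trade-off

For $\kappa\ge1$ and $0\le\varepsilon\le1/2$, define

$$\Lambda_\kappa(\varepsilon)=\begin{cases}\big(\sqrt{\kappa-1}-\sqrt{\kappa\varepsilon}\big)_+^2,&\text{if }4(\kappa-1)\varepsilon\le\kappa,\\[1mm] \tfrac12(1-2\varepsilon)(\kappa-2),&\text{otherwise.}\end{cases}\tag{3}$$

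**Theorem 1.** *Let $\kappa\ge1$, $0\le\varepsilon\le1/2$ and $\lambda\ge0$.*

*(a) If $\min\{\varepsilon,\lambda\}\ge\Lambda_\kappa(\varepsilon)$, every route game with spread at most $\kappa$ has an $(\varepsilon,\lambda)$-stable profile. Given the strengths and expenses of all $N$ feasible routes, one can be found with $O(N\log N)$ arithmetic operations, comparisons and square roots.*

*(b) Otherwise, for every $M\ge2$, some game with $M$ vehicles and spread at most $\kappa$ has no such profile. It has a planar network, distance-proportional costs and at most three feasible routes per vehicle. If $M>\kappa+1$, all costs per meter can be equal.*

We also use the representation

$$\Lambda_\kappa(\varepsilon)=\sup_{2\varepsilon\le p\le1,\ p>0}h_\kappa(p),\qquad h_\kappa(p)=(1-p)\Big[\kappa\Big(1-\frac\varepsilon p\Big)-1\Big].\tag{4}$$

It is immediate if $\kappa=1$ or $\varepsilon=0$. Otherwise $h_\kappa$ is concave, vanishes at $1$, and attains its maximum $(\sqrt{\kappa-1}-\sqrt{\kappa\varepsilon})^2$ at $p=\sqrt{\kappa\varepsilon/(\kappa-1)}$. This point is at least $2\varepsilon$ exactly in the first case of (3), and the value in the second case is $h_\kappa(2\varepsilon)$.

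**Corollary 1.** *The least regret that can be guaranteed in all games with spread at most $\kappa$ is*

$$\varepsilon^*(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad(\kappa\le4),\qquad\varepsilon^*(\kappa)=\frac{\kappa-2}{2\kappa-2}\quad(\kappa\ge4).$$

*If all utilities must be nonnegative, it is $\min\{1-1/\kappa,1/2\}$.*

*Proof.* By (4), $\Lambda_\kappa$ is nonincreasing. By (3), $\varepsilon^*(\kappa)$ is its fixed point and $\min\{1-1/\kappa,1/2\}$ is its first zero. Apply Theorem 1. For $\lambda\ge\varepsilon$, the network constructed for part (b) has regret above $\varepsilon$ at every profile. ∎

## IV. Small Regret: Recommendations from the Expense Game

The *expense game* with prize $Z>0$ is played on the chains, with utilities $Zy_i/Y-y_i$, where $Y=\sum_jy_j$. All utilities are zero if $Y=0$. We first solve this game exactly and then bound the regret and compensation of its equilibria in the route game.

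### A. Solving the Expense Game

Divide all expenses by $Z$, so that the prize is $1$. A *step* $e=(a,b)$ is a pair of consecutive expenses on one chain, and its width is $w_e=b-a$. Let

$$\psi_e(U)=U(1-U)-aU-b(1-U)=(U-w_e)(1-U)-a.$$

Discard $e$ if $\psi_e<0$ throughout $[0,1]$. Otherwise let $U_e$ be the largest $U\in[0,1]$ with $\psi_e(U)\ge0$, and call $I_e=[1-U_e,U_e]$ the *window* of $e$.

**Algorithm 1: Equilibrium of the expense game**

1. Put every vehicle on its default route and set $Y=0$.
2. Sort the retained steps by nonincreasing $U_e$, keeping tied steps of one vehicle in chain order.
3. Scan the steps once. If $e$ starts at its vehicle's current route and $[Y,Y+w_e]\subseteq I_e$, take the step and add $w_e$ to $Y$.

**Lemma 1.** *Algorithm 1 returns a pure Nash equilibrium of the expense game.*

*Proof.* We first show that a step $e$, taken when the total expense is $Y$, does not lower its vehicle's utility if and only if $e$ is retained and $[Y,Y+w_e]\subseteq I_e$. If $a=0$, then $I_e=[0,1]$ and the utility changes by $w_e/(Y+w_e)-w_e$, so the claim holds. If $a>0$, the utility changes by

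$$\frac{w_e\,\psi_e(Y+w_e)}{Y(Y+w_e)}.$$

This can be nonnegative only if $Y+w_e<1$, and then $e$ is retained. For a retained step, $\{\psi_e\ge0\}$ is an interval inside $(w_e,1)$ that is symmetric about $(1+w_e)/2$. It therefore equals $[1+w_e-U_e,U_e]$, which proves the claim.

On $[0,1]$, $\psi_e$ is nonincreasing in $a$ and $b$. Hence the retained steps of a chain form an initial segment and are scanned in chain order. Each window also contains all windows scanned after it.

Let $Y^*$ be the final total and fix a vehicle. If $e$ is the last step it took, all later steps stayed inside $I_e$, so $[Y^*-w_e,Y^*]\subseteq I_e$. Undoing $e$ is therefore not profitable.

Now let $e$ be its next step, if there is one. A discarded step is never profitable. A retained one was rejected at some total $Y$. If $Y+w_e>U_e$, the same holds for $Y^*\ge Y$. If $Y<1-U_e$, no later window contains $Y$, so $Y^*=Y$. In both cases $e$ is not profitable at $Y^*$.

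A vehicle's utility is concave in its own expense on $[0,\infty)$, including when the others spend nothing. A route that is no worse than its neighbors on the chain is thus a best response. ∎

### B. Comparing Shares

For $\kappa=1$, the route game is the expense game with prize $1$, and Lemma 1 gives a $(0,0)$-stable profile. For the rest of this section let $\kappa>1$ and $L=\log\kappa$.

Write $\ell(v)=\log(v/(1-v))$ for the log-odds of a share. The map

$$T_\alpha(v)=\frac{e^\alpha v}{1-v+e^\alpha v}$$

adds $\alpha$ to the log-odds and fixes $0$ and $1$. Let $\mu$ be the logistic distribution, so that $\mu[\ell(v),\ell(v')]=v'-v$. Its density is even and decreases away from zero. Put

$$v_0=\frac1{1+\sqrt\kappa},\qquad\tau=T_L(v_0)-v_0=\mu[-L/2,L/2]=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Lemma 2.** *Let $\alpha,\beta\ge0$ with $\alpha+\beta=L$, and let $v,v'\in[0,1]$.*

*(a) If $v\le v'$, then $v-T_{-\beta}(v)+T_\alpha(v')-v'\le\tau$.*

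*(b) If $v+v'\le v_0$, then $T_\beta(v)+T_\alpha(v')\le T_L(v+v')$.*

*Proof.* (a) The left side is the $\mu$-measure of two nonoverlapping intervals, possibly empty, of total length at most $L$. Among sets of that length, $[-L/2,L/2]$ has the largest measure.

(b) Put $V=v+v'$ and $D_\alpha(v)=T_\alpha(v)-v$. Since $T_L(V)-V=D_\alpha(V)+D_\beta(T_\alpha(V))$, it suffices to show

$$D_\alpha(v')\le D_\alpha(V),\qquad D_\beta(v)\le D_\beta(T_\alpha(V)).$$

Each inequality is trivial if the argument on its left is zero. Otherwise it compares the measures of two intervals of equal length, and we check that the midpoint on the right is at least as close to zero. Note that $\ell(V)\le-L/2$.

In the first inequality, the midpoints satisfy $\ell(v')+\alpha/2\le\ell(V)+\alpha/2\le0$. In the second they are $m=\ell(v)+\beta/2$ and $m'=\ell(V)+\alpha+\beta/2$. Here $m\le m'$ and $m+m'=\ell(v)+\ell(V)+L\le0$, so $|m'|\le|m|$. ∎

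### C. Regret and Compensation in the Route Game

**Proposition 1.** *Let the spread be at most $\kappa>1$, and let $1/\sqrt\kappa\le z\le1$. Every pure equilibrium of the expense game with prize $z^2$ is $(\varepsilon_z,\lambda_z)$-stable in the route game, where*

$$\varepsilon_z=\frac{(\sqrt\kappa-z)^2}{\kappa-1},\qquad\lambda_z=\frac{(z\sqrt\kappa-1)^2}{\kappa-1}.$$

*Proof.* We have $\varepsilon_z=1-z^2+\lambda_z$ and $\varepsilon_z\ge\varepsilon_1=\tau$. For $v\in[0,1]$ and $\omega=1+(\kappa-1)v$, the arithmetic–geometric mean inequality gives

$$z^2T_L(v)-v=\frac{z^2\kappa+1-z^2\kappa/\omega-\omega}{\kappa-1}\le\lambda_z.\tag{5}$$

*Compensation.* We may assume $S>0$. Let $v$ be the total share of the vehicles with negative utility. By (2), their fraction of the total expense is at most $T_L(v)$. Equilibrium utilities in the expense game are nonnegative, so these vehicles together spend at most $z^2T_L(v)$. By (5), their total loss is at most $\lambda_z$.

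*Regret.* Fix a vehicle, and let the others have total strength $A$ and total expense $E$. Put $\alpha=\log(E/A)\in[0,L]$, or $\alpha=0$ if $A=0$, and put $\beta=L-\alpha$. For any route of the vehicle, let $P$ be its share and $q$ its fraction of the total expense. Then

$$T_{-\beta}(q)\le P\le T_\alpha(q).\tag{6}$$

For $A>0$ this follows from (2) by comparing the odds $s/A$ and $y/E$. For $A=0$ we have $P=q\in\{0,1\}$.

Let $(P,q)$ describe the recommended route and $(P',q')$ an alternative. The equilibrium condition gives $y'-y\ge z^2(q'-q)$, so the gain in the route game satisfies

$$G\le P'-P-z^2(q'-q).$$

For a move down, $P'\le P$ and $q'\le q$. By (6) and Lemma 2(a), with $\alpha$ and $\beta$ exchanged,

$$G\le(q-P)+(P'-q')\le T_\beta(P)-P+P'-T_{-\alpha}(P')\le\tau\le\varepsilon_z.$$

For a move up, put $V=P+1-P'$ and $W=q+1-q'$. Then $G\le1-z^2+z^2W-V$, so it suffices to show $z^2W-V\le\lambda_z$.

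If $V\le v_0$, then (6) and Lemma 2(b) give $W\le T_\beta(P)+T_\alpha(1-P')\le T_L(V)$, and (5) applies. If $V>v_0$, then (6) and Lemma 2(a), applied to $q\le q'$, give $W-V\le\tau$. Hence

$$z^2W-V\le z^2\tau-(1-z^2)v_0=z^2T_L(v_0)-v_0\le\lambda_z.\qquad∎$$

Lowering the prize thus trades compensation for regret. With equal costs per meter and $z=1$, the expense game is the route game with the diversity weights removed. For $\kappa\le4$, a platform in that setting obtains the optimal guarantee $\varepsilon^*(\kappa)$ by ignoring the weights when it recommends routes, although it pays according to them.

## V. Large Regret: Recommendations from Two Best Responses

In the second case of (3), Proposition 1 does not reach the trade-off, and we construct the profile directly. Throughout this section,

$$\tfrac13\le\varepsilon\le\tfrac12,\qquad\kappa(1-2\varepsilon)\le2-2\varepsilon.\tag{7}$$

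### A. The Algorithm

Call a route *cheap* if its expense is at most $\varepsilon$, and *costly* otherwise. Let $m_i$ be the strength of the last cheap route on the chain of vehicle $i$, and relabel the vehicles so that $m_1\ge m_2\ge\dots\ge m_M$.

**Algorithm 2: Best responses from the strongest cheap routes**

1. Give vehicle 1 its last cheap route.
2. If $m_2>\varepsilon(m_1+m_2)$, give vehicle 2 its last cheap route.
3. Give every remaining vehicle its default route.
4. While some vehicle can gain more than $\varepsilon$, move it to a best response on its chain.

### B. Moves to Costly Routes

In the next two lemmas, $\varepsilon<1/2$. Put $\gamma=1-2\varepsilon$ and $K=1+1/\gamma$. By (7),

$$\gamma\le\varepsilon,\qquad K\ge\max\{\kappa,4\},\qquad K\gamma=2-2\varepsilon\le4\varepsilon.$$

In particular, $y\le Ks$ for every route. Also $4(K-1)\varepsilon\ge K$, so the supremum in (4) for $K$ is attained at $p=2\varepsilon$. This gives

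$$h_K(p)\le h_K(2\varepsilon)=\varepsilon\qquad(2\varepsilon\le p\le1).\tag{8}$$

**Lemma 3.** *Suppose a vehicle on a costly route has share $p$ and utility greater than $\varepsilon+u$, where $u\ge0$. Then $p>2\varepsilon$ and $S<1-(\varepsilon+u)/p$. The other vehicles have total strength less than $\gamma/2$, and the compensation is at most $\Lambda_\kappa(\varepsilon)$.*

*Proof.* The vehicle's expense exceeds $\varepsilon$ and is at least $pS$, which gives the first two inequalities. The others have strength $(1-p)S\le(1-p)(1-\varepsilon/p)$. The last expression decreases strictly on $[2\varepsilon,1]$ and equals $\gamma/2$ at $2\varepsilon$. Finally, another vehicle with share $v$ loses at most $v(\kappa S-1)_+$. The compensation is therefore at most $h_\kappa(p)_+\le\Lambda_\kappa(\varepsilon)$. ∎

**Lemma 4.** *Let a vehicle have share $v$. Suppose that either (i) $v\ge\varepsilon$, or (ii) $v\le\gamma$ and its utility is negative. Then it gains at most $\varepsilon$ by moving up to a costly route.*

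*Proof.* In both cases $v>0$. If the vehicle's expense is $y$, the others have strength $A\ge y(1-v)/(Kv)$. The new route has expense $y'\ge\max\{y,\varepsilon\}$ and gives utility at most $y'/(y'+A)-y'$. This function is nonincreasing for $y'\ge1/4$, because $A/(y'+A)^2\le1/(4y')$.

If $y\ge\varepsilon$, the gain is therefore at most

$$\frac y{y+A}-v\le\frac{v(1-v)}{\gamma+v}=\varepsilon-\frac{(v-\gamma)(v-\varepsilon)}{\gamma+v}\le\varepsilon.\tag{9}$$

If $y<\varepsilon$, the gain is at most

$$f(y)=\frac{\varepsilon}{\varepsilon+y(1-v)/(Kv)}-\varepsilon+y-v.$$

The function $f$ is convex, and $f(\varepsilon)=v(1-v)/(\gamma+v)\le\varepsilon$ by (9). In case (i), $f(0)=1-\varepsilon-v\le\gamma\le\varepsilon$. In case (ii), $v<y<\varepsilon$ and $1-v\ge2\varepsilon$, so $f(v)\le K/(K+2)-\varepsilon\le\varepsilon$, using $K\gamma\le4\varepsilon$. In both cases convexity gives $f(y)\le\varepsilon$. ∎

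### C. Termination and Stability

**Proposition 2.** *If the spread is at most $\kappa$ and (7) holds, Algorithm 2 stops after at most two moves at an $(\varepsilon,\Lambda_\kappa(\varepsilon))$-stable profile.*

*Proof.* As long as all moves have been to costly routes, a vehicle that has not moved gains at most $\varepsilon$ from another cheap route. Indeed, a move down saves at most $\varepsilon$. A cheap move up is available only to a vehicle assigned in line 3. It yields a share of at most $1/3$ if line 2 applied, and at most $\varepsilon$ if it did not.

Initially, every vehicle of positive strength has share at least $\varepsilon$, so all utilities are nonnegative. If $\varepsilon=1/2$, no costly route gives utility above $\varepsilon$, and the algorithm stops. Assume $\varepsilon<1/2$.

*First move.* Suppose vehicle $j$ moves. Its new route is costly, with strength $a$, expense $y$ and utility above $\varepsilon$, so Lemma 3 bounds the compensation. Let $B$ be the total strength of the others. Then

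$$\frac a{a+B}>y+\varepsilon>\frac23,\qquad m_j\le B<\frac a2.\tag{10}$$

The inequality $m_j\le B$ is trivial if $m_1=0$. Otherwise Lemma 4(i) shows that $j\ne1$, so $B\ge m_1\ge m_j$.

*Second move.* Suppose vehicle $l\ne j$ moves next, necessarily up to a costly route. Let $b$ and $u$ be its strength and utility just before this move. Its share was below $\gamma$, so $u\ge0$ by Lemma 4(ii). Lemma 3 applies after the move and again bounds the compensation. Let $p$ be the new share of $l$, and $S$ the new total strength. Since $a>\varepsilon/K$,

$$pS\ge\frac{p\,a}{1-p}>\frac{2\varepsilon^2}{K\gamma}=\frac{\varepsilon^2}{1-\varepsilon}\ge\frac16\ge\frac\gamma2.$$

*No third move.* Vehicle $l$ is at a best response. Every other vehicle has share below $\gamma$ and faces strength above $\gamma/2$. It gains at most $\varepsilon$ by moving up to a costly route, by Lemma 4(ii) if its utility is negative and by Lemma 3 otherwise. Only moves down by vehicle $j$ remain.

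Lemma 3 gives $a<\gamma/2$, so $y\le Ka<1-\varepsilon$. A move down to a costly route thus saves less than $\gamma\le\varepsilon$. A cheap route has strength $s'\le B$ by (10), and gives utility at most $s'/(pS)-s'$. Since $pS<1$, the gain from it satisfies

$$G\le y-\frac aS+\frac B{pS}-B.\tag{11}$$

Put

$$v=\frac aS,\qquad\bar b=\frac bS,\qquad\bar c=\frac{B-b}S,\qquad d=Ka-y\ge0,\qquad S_0=1-\frac\varepsilon p.$$

Then $v+\bar c=1-p$ and $\bar b+\bar c<v/2$. Since $u\ge b/(a+B)-Kb$, the first inequality of (10) gives

$$vu\ge\bar b(\varepsilon-d).\tag{12}$$

The right side of (11) equals $-d+S(Kv-\bar b-\bar c)-v+(\bar b+\bar c)/p$. The coefficient of $S$ is at least $2v$, and $S<S_0-u/p$ by Lemma 3. Hence

$$G\le-d-\frac{2vu}p+v(KS_0-1)+(\bar b+\bar c)\Big(\frac1p-S_0\Big).$$

Because $p>2\varepsilon\ge2/3$ and $K\ge4$,

$$\frac1p-S_0=\frac{1+\varepsilon-p}p\le\frac{2\varepsilon}p\le\frac{3p-4\varepsilon}p\le KS_0-1.$$

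Bound the coefficient of $\bar b$ by $2\varepsilon/p$ and that of $\bar c$ by $KS_0-1$. With (12), this yields

$$G\le h_K(p)-d+\frac{2(\varepsilon\bar b-vu)}p\le h_K(p)-d\Big(1-\frac{2\bar b}p\Big).$$

Since $2\bar b<v<p$, (8) gives $G\le\varepsilon$, and the algorithm stops. ∎

*Proof of Theorem 1(a).* Lemma 1 covers $\kappa=1$, so let $\kappa>1$.

Suppose first that $4(\kappa-1)\varepsilon\le\kappa$. The first expression in (3) is nonincreasing in $\varepsilon$ and maps $\varepsilon_z$ to $\lambda_z$. In particular it fixes $\tau$, so the hypothesis $\Lambda_\kappa(\varepsilon)\le\varepsilon$ forces $\varepsilon\ge\tau$. As $z$ varies, $\varepsilon_z$ covers $[\tau,1-1/\kappa]$. Choose $z$ with $\varepsilon_z=\min\{\varepsilon,1-1/\kappa\}$. Then $\lambda_z=\Lambda_\kappa(\varepsilon)\le\lambda$, and Lemma 1 and Proposition 1 give the profile.

Otherwise, $\Lambda_\kappa(\varepsilon)\le\varepsilon$ is the second condition of (7). If $\kappa>4$, it implies $\varepsilon\ge1/3$. If $\kappa\le4$, then $\varepsilon>\kappa/(4\kappa-4)\ge1/3$. So Proposition 2 applies.

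Forming the chains and sorting take $O(N\log N)$ operations. The scan and each search for a profitable move take $O(N)$. ∎

## VI. Worst-Case Networks

The lower bound uses two competing vehicles. The one with the lower effective cost takes a long detour when its rival deviates and a negligible one when it does not. The rival wants to deviate only against the negligible detour.

*Proof of Theorem 1(b).* Let $m=\min\{\varepsilon,\lambda\}<\Lambda_\kappa(\varepsilon)$. Then $\kappa>1$ and $\varepsilon<1/2$. By (4), some $p_0\in(2\varepsilon,1)$ has $h_\kappa(p_0)>m$. Since $h_\kappa(1)=0$ and $m<p_0-\varepsilon$, continuity gives $p\in[p_0,1)$ with $m<h_\kappa(p)<p-\varepsilon$.

Put $y_1=pS$ and $y_2=\kappa(1-p)S$. At $S=1-\varepsilon/p$ these equal $p-\varepsilon$ and $1-p+h_\kappa(p)$. For a slightly smaller $S$, therefore,

$$\varepsilon<y_1<p-\varepsilon,\qquad1-p+m<y_2<1-\varepsilon.$$

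Give vehicle 1 the strengths $0$, $\xi$ and $pS$, with expense equal to strength. Give vehicle 2 the strengths $0$ and $(1-p)S$, with expense $\kappa$ times strength. The other vehicles have only their default routes. For sufficiently small $\xi>0$, all six profiles fail:

- If $s_1\in\{0,\xi\}$ and $s_2=0$, vehicle 2 gains by taking its detour. The gain tends to $1-y_2>\varepsilon$ as $\xi\to0$.
- If $s_1\in\{0,\xi\}$ and $s_2>0$, vehicle 1 gains by moving to $pS$. The gain tends to $p-y_1>\varepsilon$.
- If $s_1=pS$ and $s_2=0$, vehicle 1 gains $y_1-\xi>\varepsilon$ by moving to $\xi$.
- If $s_1=pS$ and $s_2>0$, vehicle 2 has utility $1-p-y_2<-m$. Both regret and compensation then exceed $m$.

To realize this game, take a straight road and a perpendicular translate of it at distance $D$. Vehicle 1 travels the first road, and all other vehicles travel the second, in the same direction. With $\omega=e^{-D/\rho}$, (1) gives

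$$x_2=\dots=x_M,\qquad\frac{x_1}{x_2}=\frac{M-1+\omega}{1+(M-1)\omega}.$$

Choose $c_2=\dots=c_M$ so that $c_2/x_2=\kappa c_1/x_1$. If $M>\kappa+1$, some $D$ gives $x_1/x_2=\kappa$, and then all costs per meter are equal.

On the outer sides, add two detours joining the ends of the first road and one joining the ends of the second. They can have any prescribed positive deviations without crossing, and they change neither the default routes nor the weights. Choose detour limits that admit them for vehicles 1 and 2 only. ∎

## VII. Coverage-Aware Route Selection

The recommendations above fix a deviation and a cost for each vehicle. The platform can still choose among routes with nearly the same values.

**Proposition 3.** *Let a profile be $(\varepsilon,\lambda)$-stable with $\lambda\le1/2$, and let $0\le\eta\le1/2$. Replace each route by a feasible route whose deviation and cost are each between $e^{-\eta}$ and $e^\eta$ times the original. The new profile is $(\varepsilon+3\eta,\lambda+3\eta)$-stable.*

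*Proof.* The original utilities sum to at least $-\lambda$, so the total expense is at most $3/2$. The expense of any set of vehicles therefore rises by at most $\frac32(e^\eta-1)\le2\eta$. The log-odds of its share change by at most $2\eta$, and shares of $0$ and $1$ are unchanged. The logistic density is at most $1/4$, so the share changes by at most $\eta/2$. The total utility of any set thus falls by at most $5\eta/2$, which bounds the compensation. In the same way, a vehicle's utility from a fixed alternative route rises by at most $\eta/4$, which bounds the regret. ∎

These tolerance sets are never empty, because they contain the recommended routes. On candidates drawn from them, the greedy router attains at least half of the largest coverage gain over selections of one candidate per vehicle [1, Prop. 2], [17]. Its output now has an incentive guarantee without a realizability assumption.

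## VIII. Discussion

*Size of the guarantees.* Table I evaluates Corollary 1. The values $1.6$ and $2.4$ are the mean weight ratios reported in [1] for dispersed and clustered fleets in London. The entries are worst-case fractions of the whole budget, and a particular network may admit much smaller regret. As $\kappa\to1$, requiring nonnegative utilities multiplies the worst-case regret by a factor that tends to four.

**Table I. Least guaranteed regret, as a fraction of the budget**

| Spread $\kappa$ | 1 | 1.6 | 2 | 2.4 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Compensation allowed | 0 | 0.117 | 0.172 | 0.215 | 0.333 | 0.444 | 0.5 |
| No compensation | 0 | 0.375 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

*Comparison with rounding.* Let $M$ identical vehicles share one road and one detour, so that $\kappa=1$. The continuous equilibrium gives each the expense $y^*=(M-1)/M^2$. If the detour has expense $3y^*$, rounding to the nearest route leaves everyone on the default route, and the regret tends to the entire budget as $M$ grows. If it has expense $(2-1/M)y^*$, rounding sends everyone on the detour, and the compensation tends to the entire budget. In both cases Algorithm 1 returns an exact equilibrium.

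*Route lists.* Existence holds for the full sets of feasible routes, but these can be exponentially large. Suppose a generated list contains, for each feasible route, a route of the same vehicle with no greater cost and at least $e^{-\eta}$ times its deviation. By the logistic bound above, working with that list adds at most $\eta/4$ to the regret against all feasible routes. We do not address how to generate such lists.

*Modeling assumptions.* Costs may include tolls and fixed travel times, but not congestion caused by other participants. As in [1], costs are known and the weights are computed from the default routes. The coverage guarantee compares routes within the tolerance sets, not all equally stable profiles.

## IX. Conclusion

For fixed weights and costs that depend only on a vehicle's own route, we determined which combinations of regret and compensation a platform can guarantee with deterministic recommendations on every road network. The answer depends only on the spread of effective costs. On explicit route lists, it is attained by an equilibrium of the expense game or by at most two best responses, and two competing vehicles show that it cannot be improved. The corresponding trade-off under congestion, or with weights recomputed from the driven routes, remains open.
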